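# Probabilistic Bisection at a Fixed Root: Sharp Convergence Exponents and the Exact Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilistic bisection algorithm (PBA) locates a root from noisy comparisons. Wang, Cheng and Xu (2026) showed that its mean error at any fixed root decays exponentially, with an unspecified exponent. We give a closed-form exponent that holds uniformly over the root and allows the true noise level $q$ to differ from the level $p$ used in the update. For $q=p\ge0.37$, this exponent is exact at every root. It is also the exact worst-case exponent along a sequence $p_k\to0$, where it tends to zero even though the responses become noiseless. We further show that the mean error decays exponentially if and only if $q$ is below an explicit threshold $q_c>p$, which answers a question of Wang et al. Finally, for every rational or transcendental $p$, we determine the almost sure rate at every interior root. When $q=p$, it equals the channel capacity.

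## 1. Introduction

Binary search finds a point of $[0,1]$ to accuracy $2^{-n}$ with $n$ comparisons. When comparisons can be wrong, a standard replacement is the probabilistic bisection algorithm (PBA; Horstein, 1963). It keeps a belief about the root, queries the median, and shifts mass toward the side indicated by the response. The basic question is **which exponent replaces $\ln 2$**.

Much of the literature changes either the algorithm or the target. Burnashev & Zigangirov (1974) and Gretta & Price (2023) obtain explicit constants for algorithms on a finite grid. For a uniformly random root, Shayevitz & Feder (2011) prove that PBA achieves the channel capacity, and they also study rates under a mismatched channel. In the same Bayesian setting, Waeber et al. (2013) prove geometric decay of the mean error, and Lalitha et al. (2020) give explicit exponents for a causal variant.

Two works treat the original updates at a fixed root. Frazier et al. (2019) prove almost sure geometric convergence when the update strictly overstates the noise and the root is never queried. Wang et al. (2026, Theorem 1) give the bound $\mathbb E|\widehat\theta_n-\theta^*|\le3e^{-Cn}$ for some $C=C(p)>0$, and ask what happens when the update understates the noise. **Neither work identifies the exponent.**

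We strengthen the theorem of Wang et al. in three ways.

- **An explicit, sharp exponent.** Our exponent is exact at every root when $q=p\ge0.37$, and for every $p$ when $q$ is just below the threshold $q_c$. It is exact in the worst case along a sequence $p_k\to0$. There, the worst root behaves very differently from a random one.
- **The exact tolerance to misspecification.** The mean error decays exponentially for $q<q_c$, at most polynomially for $q=q_c$, and does not vanish for $q>q_c$.
- **The exact almost sure rate.** Outside a countable set of irrational $p$, we find the almost sure rate and the exponents of all small moments, at every interior root. The exceptional set cannot be dropped.

Section 2 states the main results and analyzes the queries. Section 3 treats the almost sure rate, Section 4 evaluates the exponents, and Section 5 lists what remains open. The remaining proofs are in the appendices.

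## 2. Convergence Exponent of PBA

### 2.1. Setup

Fix a root $\theta^*\in[0,1]$ and $p,q\in(0,1/2)$. The response $Y_i$ to a query $X_i$ is $\mathbb 1_{X_i\ge\theta^*}$, flipped independently with probability $q$. Write
$$a=2(1-p),\quad b=2p,\quad \alpha=\ln a,\quad \omega=-\ln b,\quad \beta=\frac ba,\quad \eta=\frac q{1-q}.$$
Since $ab<1$, we have $\omega>\alpha>0$.

**The algorithm.** Let $F_n$ be the distribution function of the belief after $n$ rounds, with $F_0$ uniform. PBA queries $X_n=F_{n-1}^{-1}(1/2)$. If $Y_n=1$, it multiplies the density by $a$ to the left of $X_n$ and by $b$ to the right. If $Y_n=0$, the factors are exchanged. The estimator is $\widehat\theta_n=X_{n+1}$, and its error is $R_n=|\widehat\theta_n-\theta^*|$.

**The noise walk.** Let $\xi_i=a$ if response $i$ is correct and $\xi_i=b$ otherwise. These variables are i.i.d. Set $S_n=\sum_{i\le n}\ln\xi_i$ and
$$\kappa=\mathbb E\ln\xi_1=(1-q)\alpha-q\omega,\qquad \varphi(\lambda)=\mathbb E\xi_1^{-\lambda}=b^{-\lambda}\{(1-q)\beta^\lambda+q\}.$$
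The drift $\kappa$ is positive exactly when
$$q<q_c:=\frac{\alpha}{\alpha+\omega}\in(p,1/2).$$
In that case, the convex function $\varphi$ is minimized at the point $\lambda^*>0$ with $\beta^{\lambda^*}=\eta\omega/\alpha$. Its minimum is $e^{-I}$, where
$$I=q_c\ln\frac{q_c}{q}+(1-q_c)\ln\frac{1-q_c}{1-q}.$$
For $r\in(0,1]$, define $\lambda_r\in(0,r)$ and $\rho_r<1$ by
$$1-\beta^{\lambda_r}=\eta(1-\beta^r),\qquad \rho_r=\varphi(\min\{\lambda^*,\lambda_r\}).\tag{1}$$
Finally, put $\bar\lambda=\min\{\lambda^*,\lambda_1\}$.

### 2.2. Sharp Exponential Convergence

Positive constants $c,C$ may change between lines. They never depend on $n$, $x$ or $\theta^*$. Theorems 1 and 2 are proved in Appendices A.1 and A.2.

**Theorem 1** (Explicit exponent). *Let $q<q_c$ and $r\in(0,1]$. For all $\theta^*\in[0,1]$, $n\ge0$ and $x>0$,*
$$\mathbb P(R_n>x)\le Cx^{-r}\rho_r^{\,n},\qquad \mathbb ER_n^r\le C(n+1)\rho_r^{\,n}.\tag{2}$$
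*If $\lambda^*<\lambda_1$, then $\mathbb ER_n\le Ce^{-In}$. This condition holds for $q=p\ge0.37$. It also holds for every $p$ when $q$ is sufficiently close to $q_c$.*

Since $R_n\le1$, the case $q=p$, $r=1$ implies the main theorem of Wang et al.

For an integer $k\ge2$, let $p_k\in(0,1/2)$ be the unique solution of $a^kb=1$. Thus $p_2\approx0.191$, $p_3\approx0.080$, and $p_k\to0$. Schalkwijk (1971) discovered that the medians follow regular paths at these values.

**Theorem 2** (Matching lower bounds).

*(a) For every $\theta^*\in[0,1]$ and all $n\ge n_0(p)$,*
$$\mathbb P(R_n>1/4)\ge\begin{cases}c\,n^{-3/2}e^{-In},&q\le q_c,\\ c,&q>q_c.\end{cases}$$
*Here $I=0$ when $q=q_c$.*

*(b) Let $p=p_k$, $\theta^*=1/2$ and $q<q_c$. For every $r\in(0,1]$,*
$$\lim_{n}(\mathbb ER_n^r)^{1/n}=\rho_r,\qquad\text{and}\qquad \limsup_n\tfrac1n\ln R_n=-\eta\kappa\quad\text{a.s.}$$

Hence **the mean error decays exponentially if and only if $q<q_c$**. Whenever $\lambda^*\le\lambda_1$, **its exponent is exactly $I$ at every root**.

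*Remark 1 (Fixed versus random roots).* Take $q=p=p_k$ and let $k\to\infty$. The worst-case exponent is then
$$-\ln\rho_1\sim p/\log_2(1/p)\longrightarrow0.$$
For a uniform root, the responses are fair coins. The tail-moment argument used by Lalitha et al. (2020) then bounds the mean error by
$$\int_0^1\mathbb E\min\{F_n(t),1-F_n(t)\}^{1/2}\,dt\le\Big(\frac{\sqrt a+\sqrt b}{2}\Big)^n.$$
The exponent of this bound tends to $\frac12\ln2$. An average over roots therefore cannot reveal the worst-case exponent.

**Key Challenges and Contributions.** The mass of an interval adjacent to the root is usually multiplied by $\xi_i$. This fails when the query lands in the interval, and a correct response can then shrink the mass. Such rounds can recur with positive frequency, so their cost has to be computed exactly. The parameter $\lambda_r$ measures this cost.

We borrow the division of $[0,1]$ into three intervals from Frazier et al. (2019) and Wang et al. (2026). The use of two phases and of an inverse-mass supermartingale follows Frazier et al., and related potentials go back to Burnashev & Zigangirov (1974). We add a coordinate in which no response contracts an interval, and two potentials that lose nothing in the exponent.

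### 2.3. Analysis of the Query Dynamics

Let $g(u)=\ln(2u)$ for $u\le1/2$ and $g(u)=-\ln(2-2u)$ for $u\ge1/2$. Fix $0<\theta^*<t<1$, put $x=t-\theta^*$, and define
$$Z_n=g(F_n(\theta^*)),\qquad W_n=g(F_n(t)),\qquad D_n=W_n-Z_n,$$
$$h_n=\tfrac12e^{-|Z_n|},\qquad m_n=F_n(t)-F_n(\theta^*)=\int_{Z_n}^{W_n}\tfrac12e^{-|z|}\,dz.$$
Thus $h_n$ is the smaller of the masses on the two sides of the root. The pair $(Z_n,W_n)$ is a Markov chain, and $\widehat\theta_n>t$ if and only if $W_n<0$.

For a single round, we drop the index, mark updated values by a prime, and take expectations given the past. The true label can be $0$ only if $Z\ge0$, and can be $1$ only if $Z\le0$. This subsection uses only these two implications, so it applies to either label convention at $X_i=\theta^*$. By reflection, its conclusions also hold to the left of the root.

Call a round *splitting* if the true label is $1$ and $W>0$. Define
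$$\Delta(z)=\begin{cases}\omega-\alpha,&z\le-\alpha,\\ \omega+z+\ln(2-ae^z),&-\alpha\le z\le0,\\ 0,&z\ge0.\end{cases}$$
Differentiation shows that $\Delta$ is nonincreasing, and concave on $[-\alpha,0]$. Therefore
$$\Delta(z)\ge(\omega-\alpha)|z|/\alpha\qquad(-\alpha\le z\le0).\tag{3}$$

**Lemma 1.**

*(i) A response $Y$ moves both $Z$ and $W$ by the map $T_Y$, where*
$$T_1(z)=z+\omega-\Delta(z),\qquad T_0(z)=z-\omega+\Delta(-z).$$

*(ii) Always $0\le D'-D\le\omega-\alpha$. In a splitting round, $D'-D$ equals $\Delta(Z)$ after a correct response and $\Delta(-W)$ after a wrong one.*

*(iii) Always $h'=\min\{\xi h,1-\xi h\}$. In a non-splitting round, $m'=\xi m$. In a splitting round, let $y$ be the fraction of $m$ to the left of the query. Then $m'/m$ equals $ay+b(1-y)$ after a correct response and $by+a(1-y)$ after a wrong one.*

*Proof.* Response $1$ sends a value $u$ of the distribution function to $au$ if $u\le1/2$, and to $1-b(1-u)$ otherwise. Conjugating by $g$ gives $T_1$, and symmetry gives $T_0(z)=-T_1(-z)$. Part (ii) follows from the monotonicity of $\Delta$. Part (iii) restates the update rule. ∎

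The first proposition controls the phase in which the gap $D_n$ opens.

**Proposition 1.** *Fix $D^*>0$ and let $\tau=\inf\{n:D_n\ge D^*\}$. For $r\in(0,1]$ and $0<\lambda\le\lambda_r$,*
$$\mathbb E\big[\varphi(\lambda)^{-(\tau\wedge n)}\,m_{\tau\wedge n}^{-\lambda}\big]\le Cx^{-r}.$$

For the second phase, call $(\lambda,\sigma,\gamma)$ *admissible* if $0<\lambda\le\gamma$, $\varphi(\lambda)\le1$, and, with $K=(ab)^\sigma$,
$$(1-q)\max\{Ka^\gamma,b^{-\lambda}\}+qKb^\gamma<\varphi(\lambda),\tag{C1}$$
$$(1-q)b^\sigma+qa^\sigma<\varphi(\lambda),\tag{C2}$$
$$\lambda\omega\le\sigma\alpha.\tag{C3}$$
Lemma 2 in Appendix A.1 gives an admissible triple for every $\lambda\in(0,\bar\lambda]$.

**Proposition 2.** *For an admissible triple, there are constants $D^*$ and $C$ such that, from any initial state with $D_0\ge D^*$,*
$$\mathbb P(W_n<0)\le Cm_0^{-\lambda}\varphi(\lambda)^n.$$

**Implications.** Apply Proposition 2 at time $\tau$ on the event $\{\tau\le n\}$, and use $m_n\le1$ on its complement. This gives
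$$\mathbb P(\widehat\theta_n>t)\le C\varphi(\lambda)^n\,\mathbb E\big[\varphi(\lambda)^{-(\tau\wedge n)}m_{\tau\wedge n}^{-\lambda}\big].\tag{4}$$
Proposition 1 bounds the last expectation.

**Proof of Proposition 1.** Put $\Lambda=(\omega+\alpha)/(\omega-\alpha)$ and
$$V=h^{r-\lambda}m^{-r}e^{-\Lambda D}.$$
We show that $\mathbb EV'\le\varphi(\lambda)V$.

**Case 1: a non-splitting round.** Lemma 1 gives $h'\le\xi h$, $m'=\xi m$ and $D'\ge D$. Hence $V'\le\xi^{-\lambda}V$.

**Case 2: a splitting round.** A wrong response gives $h'=bh$. A correct response gives
$$\ln\frac{h'}{bh}=\omega+|Z|-|T_1(Z)|=\begin{cases}\omega+\alpha,&Z\le-\alpha,\\ \Delta(Z)+2|Z|,&-\alpha\le Z\le0.\end{cases}$$
By (3), this is at most $\Lambda\Delta(Z)=\Lambda(D'-D)$. Since $0\le r-\lambda\le1$, both responses satisfy $(h'/h)^{r-\lambda}e^{-\Lambda(D'-D)}\le b^{r-\lambda}$. Thus
$$\frac{\mathbb EV'}V\le b^{r-\lambda}\Big\{\frac{1-q}{(ay+b(1-y))^r}+\frac q{(by+a(1-y))^r}\Big\}.$$
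The right side is convex in $y\in[0,1]$. Because $q<1/2$, its larger endpoint value is at $y=0$, where it equals $b^{-\lambda}(1-q+q\beta^r)$. By (1), this is at most $\varphi(\lambda)$ exactly when $\lambda\le\lambda_r$.

So $\varphi(\lambda)^{-n}V_n$ is a supermartingale, and $V_0\le x^{-r}$. If $\tau=0$, the claim follows from $x^{-\lambda}\le x^{-r}$. Otherwise $D_{\tau\wedge n}\le D^*+\omega$. The integral formula for $m$ gives $m\le he^D$, so $V\ge m^{-\lambda}e^{-(\Lambda+1)D}$. Optional stopping completes the proof. ∎

**Proof of Proposition 2.** Write $\rho=\varphi(\lambda)$. Condition (C3) implies $\sigma>\lambda$. Define
$$A(z)=e^{\min\{\lambda z,\gamma z\}},\qquad B(w)=e^{-\max\{\lambda w,\sigma w\}},$$
$$Q_1=e^{-\sigma D}A(Z)\mathbb 1_{W\ge\alpha},\qquad Q_2=B(W)\mathbb 1_{Z<-\omega}.$$
Let $s>0$ be the smallest of three numbers: the slack in (C1), the slack in (C2), and $(1-q)a^{-\lambda}(1-a^{\lambda-\sigma})$. Set $\zeta=sb^{\sigma+\gamma}$, and choose $D^*\ge\alpha+\omega$ with $e^{-\sigma D^*}\le\zeta sa^{-\sigma}$. By Lemma 1, $D_n\ge D^*$ for all $n$.

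**Step 1.** We claim that, when the true label is $1$,
$$\mathbb EB(W')\le\big(\rho-s\mathbb 1_{T_1(W)\ge\alpha}\big)B(W).\tag{5}$$

Suppose $W\ge0$. A correct response multiplies $B$ by $b^\sigma$. A wrong response multiplies it by $a^\sigma$ if $W\ge\alpha$. If $0\le W<\alpha$, then (3) gives $T_0(W)\ge-\omega(\alpha-W)/\alpha$. By (C3),
$$B(T_0(W))\le e^{\sigma(\alpha-W)}=a^\sigma B(W).$$
Now (5) follows from (C2).

Suppose $W<0$. Then $W'\ge W+\ln\xi$, so $B(W')\le e^{-\lambda W'}\le\xi^{-\lambda}B(W)$. If $T_1(W)\ge\alpha$, the bound for a correct response improves by the factor $a^{\lambda-\sigma}$. This proves (5).

**Step 2.** We show that $Q=Q_1+\zeta Q_2$ satisfies $\mathbb EQ'\le\rho Q$.

**Case 1: the true label is $0$.** Here $Z\ge0$ and $W\ge\alpha$. Also $-\omega\le Z'\le Z-\ln\xi$. Hence $Q_2'=0$ and $Q_1'\le e^{-\sigma D}e^{\lambda Z'}\le\xi^{-\lambda}Q_1$.

**Case 2: the true label is $1$ and $W\ge\alpha$.** A wrong response gives $Z'=Z-\omega$ and $D'=D+\omega-\alpha$, so $Q_1'\le Kb^\gamma Q_1$. A correct response gives $Q_1'=Ka^\gamma Q_1$ if $Z\le-\alpha$. For $-\alpha\le Z\le0$, it gives
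$$\ln(Q_1'/Q_1)=-\sigma\Delta(Z)+\lambda T_1(Z)-\gamma Z.$$
This is convex in $Z$, with endpoint values $\ln(Ka^\gamma)$ and $\ln(b^{-\lambda})$. Therefore (C1) and (5) yield
$$\mathbb EQ'\le(\rho-s)Q_1+\zeta\rho B(W).$$
If $Z<-\omega$, then $B(W)=Q_2$. Otherwise $\zeta B(W)=\zeta e^{-(\sigma+\gamma)Z}Q_1\le sQ_1$. Either way, $\mathbb EQ'\le\rho Q$.

**Case 3: the true label is $1$ and $W<\alpha$.** Here $Z<-\omega$, $Q_1=0$ and $Q_2=B(W)\ge a^{-\sigma}$. If $T_1(W)<\alpha$, then $Q_1'=0$ and (5) suffices. Otherwise $Z'<0$ gives $Q_1'\le e^{-\sigma D^*}\le\zeta sQ_2$, which the slack in (5) absorbs.

**Step 3.** If $W_n<0$, then $Z_n<-\omega$, so $Q\ge\zeta$ at time $n$. The integral formula gives $m\le e^{-Z}$ for $Z>0$ and $m\le e^W$ for $W<0$. Hence $Q_1,Q_2\le m^{-\lambda}$ in every state. Markov's inequality gives $\mathbb P(W_n<0)\le(1+\zeta^{-1})m_0^{-\lambda}\rho^n$. ∎

## 3. Extension to the Almost Sure Rate

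The slowdown in Theorem 2(b) comes from repeated queries at one point. Call $p$ *resonant* if some nonempty composition of $T_0$ and $T_1$ fixes $0$. This means that PBA can query the same point twice.

**Every rational or transcendental $p$ is non-resonant.** To see this, note that each update sends $v=2F_n(1/2)$ to one of
$$av,\qquad(2-a)v,\qquad2-a(2-v),\qquad2-(2-a)(2-v).$$
Starting from $v=1$, the value after $j\ge1$ updates is an integer polynomial in $a$ of degree $j$, with leading coefficient $\pm1$. A return to $v=1$ therefore makes $a\in(1,2)$ an algebraic integer.

**Theorem 3.** *Let $p$ be non-resonant and $q<q_c$. For every $\theta^*\in(0,1)$ and $0<r\le\bar\lambda$,*
$$\lim_n(\mathbb ER_n^r)^{1/n}=\varphi(r),\qquad\text{and}\qquad\limsup_n\tfrac1n\ln R_n=-\kappa\quad\text{a.s.}$$

For $q=p$, the rate $\kappa=\ln2+p\ln p+(1-p)\ln(1-p)$ is the capacity of the binary symmetric channel. The rate that Shayevitz & Feder (2011) obtain for a random root thus **holds at each interior root**. Non-resonance cannot be omitted: at $q=p=p_k$ and $\theta^*=1/2$, the rate is only the fraction $p/(1-p)$ of capacity.

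The proof, in Appendix A.3, shows that only $o(n)$ rounds are splitting before the gap opens.

## 4. Numerical Values

The table evaluates our formulas and involves no simulation. At every root, the lower and upper exponents of $\mathbb ER_n$ lie between $-\ln\rho_1$ and $I$.

| $p$ | $q$ | $-\ln\rho_1$ | $I$ | Exact exponent of $\mathbb ER_n$ |
|---|---|---|---|---|
| 0.1 | 0.1 | 0.0169 | 0.1124 | not determined |
| $p_2$ | $p_2$ | 0.0251 | 0.0566 | $-\ln\rho_1$ at $\theta^*=1/2$ |
| 0.3 | 0.3 | 0.0187 | 0.0213 | $I$ at every root (Remark 2) |
| 0.4 | 0.4 | 0.0051 | 0.0051 | $I$ at every root |
| 0.45 | 0.4 | 0.0077 | 0.0115 | not determined |
| 0.1 | 0.25 | 0.0008 | 0.0008 | $I$ at every root |

The last row shows that PBA survives a large underestimate of the noise. For $p=0.1$, the threshold is $q_c\approx0.2675$. The rows with $q=0.4$ show that **the correct noise level need not be the best update parameter**. At every root, $p=0.45$ gives a strictly larger mean-error exponent than $p=0.4$.

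## 5. Conclusion and Further Remarks

We obtained an explicit fixed-root exponent for PBA and proved it sharp both at high noise and along a sequence of vanishing noise levels. We also found the exact misspecification threshold and the almost sure rate for all non-resonant $p$.

Two questions remain. When $\lambda_1<\lambda^*$ and $p$ is not one of the $p_k$, our bounds on the worst-case mean-error exponent do not match in general. When the exponents do match, we have not determined the polynomial factor.

## References

- Burnashev, M. V. and Zigangirov, K. Sh. An interval estimation problem for controlled observations. *Problemy Peredachi Informatsii*, 10(3):51–61, 1974.
- Frazier, P. I., Henderson, S. G., and Waeber, R. Probabilistic bisection converges almost as quickly as stochastic approximation. *Mathematics of Operations Research*, 44(2):651–667, 2019.
- Gretta, L. and Price, E. Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840, 2023.
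- Horstein, M. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9(3), 1963.
- Lalitha, A., Khina, A., and Javidi, T. Causal posterior matching and its applications. arXiv:2012.03492, 2020.
- Schalkwijk, J. P. M. A class of simple and optimal strategies for block coding on the binary symmetric channel with noiseless feedback. *IEEE Transactions on Information Theory*, 17(3), 1971.
- Shayevitz, O. and Feder, M. Optimal feedback communication via posterior matching. *IEEE Transactions on Information Theory*, 57(3), 2011.
- Waeber, R., Frazier, P. I., and Henderson, S. G. Bisection search with noisy responses. *SIAM Journal on Control and Optimization*, 51(3), 2013.
- Wang, G., Cheng, Y., and Xu, H. Probabilistic bisection algorithm provably achieves exponential convergence. *ICML*, PMLR 306, 2026.

## A. Missing Proofs

### A.1. Proof of Theorem 1

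Write $\varepsilon=1-2p$ and $\delta=1-2q$. Then $a=1+\varepsilon$, $b=1-\varepsilon$ and $\eta=(1-\delta)/(1+\delta)$.

**Lemma 2.** *Let $q<q_c$ and $\nu=\ln\eta/\ln\beta$. For $0<\lambda\le\bar\lambda$, the triple $(\lambda,2\nu,1)$ is admissible.*

*Proof.* Clearly $\lambda<1$ and $\varphi(\lambda)\le1$. We have $\nu=\operatorname{artanh}\delta/\operatorname{artanh}\varepsilon$. Comparing power series gives $-\ln(1-\varepsilon^2)\ge\varepsilon\operatorname{artanh}\varepsilon$. Jensen's inequality gives $\kappa\le\ln(1+\varepsilon\delta)<\varepsilon\delta$ and $\varphi(\lambda)\ge e^{-\lambda\kappa}$. Together, these yield
$$\sqrt K=(1-\varepsilon^2)^\nu<e^{-\varepsilon\delta}<\varphi(\lambda).\tag{6}$$

*Condition (C2).* Since $\beta^\nu=\eta$, its left side equals $\sqrt K\{(1-q)\eta+q/\eta\}=\sqrt K$. Apply (6).

*Condition (C1).* For the first term of the maximum, (6) gives
$$K\{(1-q)a+qb\}=K(1+\varepsilon\delta)<e^{-\varepsilon\delta}<\varphi(\lambda).$$
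For the second term, the required inequality is equivalent to
$$Kb^{1+\lambda}<v:=1-(1-\beta^\lambda)/\eta.$$
Since $\lambda\le\lambda_1$, we have $v\ge\beta$. Also $b^{2\lambda}\le\beta^\lambda=1-\eta+\eta v$. Therefore
$$\frac{b^{2+2\lambda}}{v^2}\le b^2\,\frac{1-\eta+\eta v}{v^2}\le a^2(1-\eta+\eta\beta)=1+\frac{4\delta\varepsilon+(3\delta-1)\varepsilon^2}{1+\delta}\le1+4\delta\varepsilon.$$
The last step uses $3\delta-1\le4\delta^2$ and $\varepsilon<1$. Multiplying by $K^2<e^{-4\delta\varepsilon}$ proves the claim.

*Condition (C3).* Put $\ell=\omega/\alpha>1$. We need $\ell\lambda\le2\nu$. From $\lambda\le\lambda^*$ we get $\beta^\lambda\ge\eta\ell$, so $\lambda<\nu$ and $\eta<1/\ell$. This settles the case $\ell\le2$. If $\ell>2$, then $\eta<1/2$, and $\lambda\le\lambda_1$ gives $\beta^\lambda\ge1-\eta$. Hence
$$\beta^{\ell\lambda}\ge(1-\eta)^{1/\eta}\ge\tfrac14\ge\eta^2=\beta^{2\nu}.\qquad∎$$

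*Proof of Theorem 1.* Take $\lambda=\min\{\lambda^*,\lambda_r\}\le\bar\lambda$. For an interior root, Lemma 2, (4) and Proposition 1 give
$$\mathbb P(\widehat\theta_n>\theta^*+x)\le Cx^{-r}\rho_r^n.$$
The event is empty if $\theta^*+x\ge1$. Reflection bounds the other tail.

For fixed $n$, only finitely many queries are possible, and all lie in $(0,1)$. The law of $\widehat\theta_n$ at an endpoint root thus equals its law at all sufficiently close interior roots. Letting these roots tend to the endpoint extends the tail bound to $\theta^*\in\{0,1\}$.

Integration gives
$$\mathbb ER_n^r\le\int_0^1\min\{1,C\rho_r^n/v\}\,dv\le C(n+1)\rho_r^n.$$
If $\lambda^*<\lambda_1$, choose $r<1$ with $\lambda_r\ge\lambda^*$. Then $\rho_r=e^{-I}$ and $x^{-r}$ is integrable on $(0,1)$, so $\mathbb ER_n\le Ce^{-In}$.

It remains to check the two sufficient conditions. As $q\uparrow q_c$, we have $\lambda^*\to0$, while $\lambda_1$ has a positive limit. For $q=p$, we have $\eta=\beta$, and $\lambda^*<\lambda_1$ is equivalent to
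$$\frac\omega\alpha-1>\frac{(1-\beta)^2}\beta=\frac{4\varepsilon^2}{1-\varepsilon^2}.$$
The left side is at least $\varepsilon\sqrt{1+\varepsilon}$, because $\omega-\alpha\ge\varepsilon^2$ and $\alpha\le\varepsilon/\sqrt{1+\varepsilon}$. The function $(1-\varepsilon^2)\sqrt{1+\varepsilon}/\varepsilon$ is decreasing and exceeds $4$ at $\varepsilon=0.26$. So the condition holds for $p\ge0.37$. ∎

### A.2. Proof of Theorem 2

Write $S_n^*=\max_{0\le j\le n}S_j$.

**Part (a).** By reflection, assume $\theta^*\le1/2$, and take $t=3/4$. Then $W_0=\ln2$, and each response $0$ lowers $W$ by at least $\alpha$. With $n_0=\lfloor\ln2/\alpha\rfloor+1$, we get $\mathbb P(W_{n_0}<0)\ge q^{n_0}$.

While $W<0$, the true label is $1$ and $F(t)$ is multiplied by $\xi$. Hence, for $n\ge n_0$,
$$\mathbb P(R_n>1/4)\ge q^{n_0}\,\mathbb P(S_n^*\le0).$$
If $q>q_c$, the walk has negative drift and stays nonpositive forever with positive probability.

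Suppose $q\le q_c$. Whenever $S_n\le0$, rotating the increments to start just after a maximum of $S_0,\dots,S_{n-1}$ makes all partial sums nonpositive. Thus $\mathbb P(S_n^*\le0)\ge\mathbb P(S_n\le0)/n$. By Stirling's formula,
$$\mathbb P(S_n\le0)\ge\mathbb P\{\mathrm{Bin}(n,q)=\lceil q_cn\rceil\}\ge cn^{-1/2}e^{-In}.$$

**Part (b).** Here $\omega=k\alpha$ and $Z_0=0$, so $Z_n\in\alpha\mathbb Z$ by Lemma 1. Away from zero, $|Z'|=|Z|-\ln\xi$. From zero, a correct response leads to $\omega$ and a wrong one to $-\omega$. Let $N_n$ count the wrong responses received in the state $Z=0$ during the first $n$ rounds.

**Step 1: a pathwise bound.** We claim that
$$R_n\ge\tfrac12(a-1)\beta^{N_n}\quad\text{whenever }Z_n<0.\tag{7}$$
Fix the responses, and take $t=1/2+x$ with $x=\frac12(a-1)\beta^{N_n}$. We show by induction that
$$m_j/h_j=2x\beta^{-N_j}\le a-1\qquad(j\le n).$$
This holds at $j=0$. If $Z_j<0$, then $h_j\le1/(2a)$, so the hypothesis gives $F_j(t)=h_j+m_j\le1/2$. Thus a round with $Z_j\ne0$ is non-splitting, and it multiplies both $m$ and $h$ by $\xi$. If $Z_j=0$, then $h'=bh$, while $m'=bm$ after a correct response and $m'=am$ after a wrong one. This completes the induction. At $j=n$, we get $F_n(t)\le1/2$ whenever $Z_n<0$, which is (7).

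**Step 2: moments.** The upper bound is Theorem 1. If $\lambda_r\ge\lambda^*$, part (a) gives the lower bound. Otherwise put $\lambda=\lambda_r$. By (1), $\rho_r=\varphi(\lambda)=b^{-\lambda}(1-q+q\beta^r)$. Hence
$$\rho_r^{-n}\beta^{rN_n}e^{\lambda|Z_n|}$$
is a positive martingale with mean one. Let $\mathbb Q$ be the measure with this density process.

Under $\mathbb Q$, the chain $|Z_n|/\alpha$ jumps from $0$ to $k$. Elsewhere its steps are $-1$ or $k$, with mean $\varphi'(\lambda)/(\alpha\varphi(\lambda))<0$. It is irreducible and positive recurrent, with period $k+1$. For large multiples $n$ of $k+1$, it follows that
$$\mathbb E[\beta^{rN_n};Z_n=0]=\rho_r^n\,\mathbb Q(Z_n=0)\ge c\rho_r^n.$$
Now append between $1$ and $k+1$ wrong responses. This makes $Z$ negative and raises $N$ by one. By (7), $\mathbb ER_n^r\ge c\rho_r^n$ for all large $n$.

**Step 3: the almost sure rate.** Under $\mathbb P$, Wald's identity shows that the mean return time of $Z$ to zero is $1+\omega/\kappa$. Since $\kappa+\omega=(1-q)\ln(1/\beta)$, the law of large numbers gives
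$$\frac{N_n}n\ln\frac1\beta\longrightarrow\frac{q\kappa}{\kappa+\omega}\ln\frac1\beta=\eta\kappa\quad\text{a.s.}$$
Also $Z_n<0$ infinitely often. So (7) yields $\limsup n^{-1}\ln R_n\ge-\eta\kappa$.

Conversely, (1) gives $\ln\rho_r=-\eta\kappa r+O(r^2)$ as $r\to0$. For $u<\eta\kappa$ and small $r$, the bound (2) on $\mathbb P(R_n>e^{-un})$ is therefore summable. The Borel–Cantelli lemma finishes the proof. ∎

### A.3. Proof of Theorem 3

**Lemma 3.** *Let $p$ be non-resonant and $\bar D>0$. There is a deterministic sequence $\epsilon_n=o(n)$, depending only on $p$ and $\bar D$, with the following property. For all $0<\theta^*<t<1$, all responses, and all $j\le n$ with $D_j\le\bar D$,*
$$|\ln(m_j/x)-S_j|\le\epsilon_n.$$

*Proof.* Fix an integer $L\ge1$. By non-resonance and continuity, there is $z_L>0$ such that every composition of between $1$ and $L$ of the maps $T_0,T_1$ sends $[-z_L,z_L]$ into its complement. So at most $n/L+1$ of the first $n$ rounds begin with $|Z|\le z_L$. The same holds for $W$.

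By Lemma 1, every other splitting round raises $D$ by at least $\Delta(-z_L)>0$, and $D$ never decreases. The number of splitting rounds up to time $j$ is thus at most
$$\inf_{L\ge1}\Big\{\frac{2n}L+2+\frac{\bar D}{\Delta(-z_L)}\Big\}=o(n).$$
Each splitting round changes $\ln m-S$ by at most $\ln(1/\beta)$ in absolute value. The other rounds leave it unchanged. ∎

**Step 1: upper bounds.** Let $\lambda$ belong to an admissible triple. Apply Lemma 3 with $\bar D=D^*+\omega$ at time $\tau\wedge n$; the case $\tau=0$ is immediate. Since $\varphi(\lambda)^{-n}e^{-\lambda S_n}$ is a martingale, the expectation in (4) is at most $x^{-\lambda}e^{\lambda\epsilon_n}$. Reflection and integration give, uniformly in $x$ and $\theta^*$,
$$\mathbb P(R_n>x)\le x^{-\lambda}\varphi(\lambda)^ne^{o(n)},\qquad\mathbb ER_n^\lambda\le\varphi(\lambda)^ne^{o(n)}.\tag{8}$$
The endpoint roots are covered as in Appendix A.1.

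By Lemma 2, we may take $\lambda=r$, which is the upper bound on the moment. Moreover, $\ln\varphi(\lambda)=-\kappa\lambda+O(\lambda^2)$ as $\lambda\to0$. The Borel–Cantelli lemma then gives $\limsup n^{-1}\ln R_n\le-\kappa$.

**Step 2: a pathwise lower bound.** Lemma 1 gives $h_j\ge\min\{\xi_jh_{j-1},p\}$. By induction,
$$h_ne^{-S_n}\ge\min\{h_0,p\}\,e^{-S_n^*}.$$
Suppose response $n$ is wrong. Then $|Z_n|\ge\omega$, and by reflection we may assume $Z_n\le-\omega$. Choose $t$ with $W_n=Z_n+\omega$. Then $t\le\widehat\theta_n$, $D_n=\omega$ and $m_n=(1/b-1)h_n$. Lemma 3 holds for all $t$ simultaneously, so
$$R_n\ge x\ge m_ne^{-S_n-o(n)}\ge e^{-S_n^*-o(n)}\quad\text{on }\{\xi_n=b\}.\tag{9}$$
The last $o(n)$ is deterministic and may depend on $\theta^*$.

**Step 3: conclusion.** Almost surely, wrong responses occur infinitely often and $S_n^*/n\to\kappa$. So (9) gives $\limsup n^{-1}\ln R_n\ge-\kappa$.

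For the moment, (9) gives $\mathbb ER_n^r\ge qe^{-o(n)}\,\mathbb Ee^{-rS_{n-1}^*}$. Let $\mathbb E_r$ denote expectation after tilting each increment by $\xi^{-r}/\varphi(r)$. The tilted walk has nonnegative drift, because $r\le\lambda^*$. Doob's inequality for the centered, time-reversed walk then gives $\mathbb E_r(S_n^*-S_n)=O(\sqrt n)$. By Jensen's inequality,
$$\mathbb Ee^{-rS_n^*}=\varphi(r)^n\,\mathbb E_re^{-r(S_n^*-S_n)}\ge\varphi(r)^ne^{-O(\sqrt n)}.\qquad∎$$

*Remark 2.* The bound (8) allows any admissible triple. For $p=q=0.3$, take $(\lambda^*,3,2)$, where $\lambda^*\approx0.5072$. The left sides of (C1) and (C2) are approximately $0.9711$ and $0.9744$, while $\varphi(\lambda^*)\approx0.9789$. Condition (C3) also holds. Hence $\mathbb ER_n\le\mathbb ER_n^{\lambda^*}\le e^{-In+o(n)}$, which matches Theorem 2(a).

## B. Discussion on Varying Noise Levels

Wang et al. (2026, Appendix B) state that their results extend to any error probability at most $p$. This cannot hold with an exponent that depends on $p$ alone.

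Take $p=p_k$, $\theta^*=1/2$, a large $n\equiv1\pmod{k+1}$, and $q=1/n$. With probability at least $1/(en)$, only the last response is wrong. Then $Z_{n-1}=0$, $N_n=1$ and $Z_n<0$. By (7),
$$\mathbb ER_n\ge\frac{(a-1)\beta}{2en}.$$

A positive lower bound on the noise restores uniformity.

**Proposition 3.** *Suppose that, given the past, each response is wrong with a probability in $[q_-,q_+]$, where $0<q_-\le q_+<q_c$. Then $\mathbb ER_n\le Ce^{-cn}$ at every root, with constants depending only on $p$, $q_-$ and $q_+$.*

*Proof.* Let $\sigma$ be the value $2\nu$ of Lemma 2 for $q=q_+$, and take $\gamma=\lambda$. At $\lambda=0$, the left sides of (C1) and (C2) are at most $1-q_-(1-K)$ and $\sqrt K$, for all $q\in[q_-,q_+]$. Both bounds are less than $1$.

By continuity, one small $\lambda>0$ makes $(\lambda,\sigma,\lambda)$ admissible for all these $q$, with a common $s>0$ in Proposition 2. We may also require $\lambda\le\lambda_1$ for all these $q$, and $\varphi_{q_+}(\lambda)<1$, where the subscript denotes the noise level.

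The function $\varphi_q(\lambda)$ increases with $q$. So the one-step inequalities of Propositions 1 and 2 hold given any history, with $r=1$ and factor $\varphi_{q_+}(\lambda)$. Conditioning on the history at time $\tau$ gives (4) as before. Hence $\mathbb P(R_n>x)\le Cx^{-1}\varphi_{q_+}(\lambda)^n$, and integration completes the proof. ∎
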